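# Exact local minimax bounds for the efficient frontier and the EU shrinkage intensity under high-dimensional normal returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent normal returns and $p/n\to c\in(0,1)$, Bodnar, Dmytriv, Okhrin, Parolya and Schmid (2021) derived the asymptotic distribution of estimators of the efficient frontier and of the shrinkage intensity of the expected utility (EU) portfolio. In this paper we determine how far their asymptotic variances can be reduced by any estimator. We compute the exact asymptotic minimax risk over shrinking neighbourhoods of a reference model. The radii are $n^{-\beta+o(1)}$ for the covariance matrix and $n^{-\zeta+o(1)}$ for the mean, with non-critical exponents $0\le\zeta\le\beta<1/2$. For $\beta=0$ their estimators are optimal. For $\beta>0$ the factor $1/(1-c)$ is replaced by partial sums of its geometric series, so the minimax risk is a step function of $\beta$ with infinitely many steps. For the variance of the global minimum variance portfolio we also find the risk at every jump. The gain has a price: an estimator of this variance or of the intensity that attains the improved limit law uniformly is not uniformly root-$n$ consistent on larger neighbourhoods of radius $n^{-o(1)}$.

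## 1. Introduction

An investor with risk aversion $\gamma>0$ who allocates wealth among $p$ assets by the rule of Markowitz (1952) holds the EU portfolio
$$
w_{EU}=\frac{\Sigma^{-1}\mathbf 1}{\mathbf 1'\Sigma^{-1}\mathbf 1}+\gamma^{-1}Q\mu,\qquad Q=\Sigma^{-1}-\frac{\Sigma^{-1}\mathbf 1\mathbf 1'\Sigma^{-1}}{\mathbf 1'\Sigma^{-1}\mathbf 1},
$$
where $\mu$ and $\Sigma$ are the mean vector and the covariance matrix of the returns. The efficient frontier is described by the expected return and the variance of the global minimum variance (GMV) portfolio and by a slope parameter:
$$
R_{GMV}=\frac{\mathbf 1'\Sigma^{-1}\mu}{\mathbf 1'\Sigma^{-1}\mathbf 1},\qquad V_{GMV}=\frac1{\mathbf 1'\Sigma^{-1}\mathbf 1},\qquad s=\mu'Q\mu .
$$
A comparison with a given portfolio $b$, $b'\mathbf 1=1$, also involves $R_b=b'\mu$ and $V_b=b'\Sigma b$. The vector
$$
\theta=\theta(\mu,\Sigma)=(R_{GMV},V_{GMV},s,R_b,V_b)'
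$$
determines the optimal intensity $\alpha^*$ for shrinking the sample EU portfolio towards $b$ (Bodnar, Okhrin and Parolya, 2023).

When $p$ is proportional to the sample size $n$, the sample frontier is biased (El Karoui, 2010). Bodnar et al. (2021) prove a joint central limit theorem for bias-corrected estimators of $\theta$. They deduce one for $\alpha^*$ and build a test of the EU portfolio on it. Related distributional results are given by Bodnar et al. (2022, 2024). For the frontier parameters, the asymptotic variances exceed the fixed-dimension ones by a factor of at least $1/(1-c)$. These papers leave open whether this factor belongs to the estimators or to the problem.

The general theory of functional estimation does not settle the question. Koltchinskii (2021) proves efficiency for smooth functionals of a covariance matrix when $p\le n^a$ with $a<1$, and Chang and Kuchibhotla (2026) debias bilinear forms in the precision matrix. In both cases the limiting variance is the classical one. Fan, Weng and Zhou (2019) find minimax rates for $\mu'\Sigma^{-1}\mu$. Chen, Liu and Mukherjee (2024) construct root-$n$ estimators of related functionals in proportional dimension, and Hong, Li and Pan (2026) obtain consistent ones for $p>n$. Optimality in proportional dimension has been studied within invariant procedures, for example by Chioda and Jansson (2009) for many instruments. For $V_{GMV}$ alone, which is a residual variance, classical invariance arguments give a minimax bound over the unrestricted parameter space. We are not aware of an exact local bound for $\theta$ or $\alpha^*$ among all estimators when $c>0$.

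We derive such a bound. In fixed dimension, all neighbourhoods with radius $r_n\to0$ and $\sqrt n\,r_n\to\infty$ have the same asymptotic minimax risk. This fails in proportional dimension. Suppose that the returns are normal and that $\Sigma$ is known up to a relative error $n^{-\beta}$. Then the optimal asymptotic variance for $V_{GMV}$ is
$$
2V_{GMV}^2\,(1+c+\dots+c^{k-1})\qquad\text{for}\quad \frac1{2k+2}<\beta<\frac1{2k}.
$$
The first step is the Cramér–Rao bound. For $c<1$ the steps increase to the variance obtained by Bodnar et al. (2021). We prove the corresponding result for the whole vector $\theta$ and for $\alpha^*$. In particular, knowing both $\mu$ and $\Sigma$ up to an error $1/\log n$ does not allow any first-order improvement in worst-case risk.

Several ingredients are borrowed.

- Polynomial functionals are estimated by higher-order U-statistics, as in Robins et al. (2008) and Kong and Valiant (2018).
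- Minimax risk near a pilot value is considered by Balakrishnan, Kennedy and Wasserman (2023).
- The determinant-cancelling device in our prior is due to Kiefer and Schwartz (1965).
- We combine that device with moment matching, in the spirit of Lepski, Nemirovski and Spokoiny (1999), and with the orthogonal polynomials of the Marchenko–Pastur law (see Kusalik, Mingo and Speicher, 2007).

The new step is to show that the resulting mixtures are locally asymptotically normal, with one independent block of observations for each term of the geometric series.

Section 2 recalls the existing estimators and defines the neighbourhoods. Section 3 contains the results, Section 4 evaluates them numerically, and Section 5 concludes. All proofs are in the Appendix.

## 2. Sample estimators and local neighbourhoods

Throughout, $x_1,\dots,x_n$ are independent $\mathcal N_p(\mu,\Sigma)$ vectors with $\Sigma$ positive definite, $b$ is deterministic, and $c_n=p/n\to c\in(0,\infty)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

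### 2.1 Bias-corrected sample estimators

Fix $\theta_0=(R_0,V_0,s_0,R_{b0},V_{b0})'$ with $V_0>0$, and put $\Delta=R_{b0}-R_0$. For $g=(g_0,g_1,g_2)$ define
$$
\Omega(g)=\begin{pmatrix}
V_0(g_0s_0+g_1)&0&0&V_0&-2V_0\Delta\\
0&2V_0^2g_0&0&0&2V_0^2\\
0&0&2g_0s_0^2+4g_1s_0+2g_2&2\Delta&-2\Delta^2\\
V_0&0&2\Delta&V_{b0}&0\\
-2V_0\Delta&2V_0^2&-2\Delta^2&0&2V_{b0}^2
\end{pmatrix}.
$$

Let $c<1$. Evaluate $\theta$ at the sample mean and the sample covariance matrix. Then replace $\hat V_{GMV}$ by $\hat V_{GMV}/(1-c_n)$ and $\hat s$ by $(1-c_n)\hat s-c_n$, and call the result $\hat\theta_c$. By Theorem 1 of Bodnar et al. (2021), along parameter sequences with $\theta\to\theta_0$,
$$
\sqrt n(\hat\theta_c-\theta)\xrightarrow{d}\mathcal N_5(0,\Omega_\alpha),\qquad \Omega_\alpha=\Omega\Big(\frac1{1-c},\frac1{1-c},\frac c{1-c}\Big).\tag{1}
$$

With $\omega=1/(1-c_n)$ and fixed $\gamma$, the shrinkage intensity is
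$$
\alpha^*=\frac{(1+\omega)(R_{GMV}-R_b)+\gamma(V_b-V_{GMV})+\omega s/\gamma}{\gamma(\omega-2)V_{GMV}+\gamma V_b-2\omega(R_b-R_{GMV})+\omega^3(s+c_n)/\gamma}.\tag{2}
$$
The Cauchy–Schwarz inequality gives $(R_b-R_{GMV})^2\le s(V_b-V_{GMV})$. Hence the denominator is at least $\gamma(\omega-1)V_{GMV}$.

Let $\nabla$ be the limiting gradient of (2) at $\theta_0$. The asymptotic variance in Theorem 2 of Bodnar et al. (2021) is $C_\alpha=\nabla'\Omega_\alpha\nabla$. At the limiting values, the components $\nabla_2$ and $\nabla_3$ are nonzero multiples of $1+(\omega-2)\alpha^*$ and $1-\omega^2\alpha^*$. If both vanished, then $\omega^2+\omega=2$, which contradicts $\omega>1$. Therefore
$$
(\nabla_2,\nabla_3)\ne(0,0).\tag{3}
$$

### 2.2 Neighbourhoods of a reference model

Let $(\mu_*,\Sigma_*)$ be a known deterministic reference model. Put
$$
A=I-\Sigma_*^{-1/2}\Sigma\Sigma_*^{-1/2},\qquad \delta=\Sigma_*^{-1/2}(\mu-\mu_*),
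$$
$$
\mathcal U_n(r,\rho)=\{(\mu,\Sigma):\|A\|\le r,\ |\delta|\le\rho\}.
$$
We abbreviate $\mathcal U_n=\mathcal U_n(r_n,\rho_n)$ and use two assumptions.

**(A1)** $\theta(\mu_*,\Sigma_*)=(R_*,V_*,s_*,R_{b*},V_{b*})'\to\theta_0$, where $V_0>0$.

**(A2)** The radii tend to zero, with $r_n=n^{-\beta+o(1)}$, $\rho_n=n^{-\zeta+o(1)}$ and $0\le\zeta\le\beta<1/2$. The exponents are non-critical, that is, $j\beta+i\zeta\ne1/2$ for all integers $j\ge0$ and $i\in\{0,1,2\}$.

If $V_*\to0$, one may impose (A1) on the returns divided by $\sqrt{V_*}$. *Uniform convergence in distribution on $\mathcal U_n$* means convergence along every parameter sequence in $\mathcal U_n$.

For $i=0,1,2$ define
$$
k_i=\#\{j\ge0: j\beta+i\zeta<1/2\},
$$
and from now on let
$$
g_0=\sum_{1\le j<k_0}c^{j-1},\qquad g_1=\sum_{0\le j<k_1}c^{j},\qquad g_2=\sum_{0\le j<k_2}c^{j+1}.\tag{4}
$$
For $\beta>0$ these sums are finite. For $\beta=0$ and $c<1$ they give $\Omega(g)=\Omega_\alpha$.

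## 3. Local minimax bounds

### 3.1 Estimator based on the reference model

Define the known vectors
$$
u=\sqrt{V_*}\,\Sigma_*^{-1/2}\mathbf 1,\qquad v=\Sigma_*^{-1/2}(\mu_*-R_*\mathbf 1),\qquad \tilde b=\Sigma_*^{1/2}b .
$$
They satisfy
$$
|u|=1,\quad u'v=0,\quad |v|^2=s_*,\quad u'\tilde b=\sqrt{V_*},\quad v'\tilde b=R_{b*}-R_*,\quad|\tilde b|^2=V_{b*}.\tag{5}
$$
Put
$$
\psi_1=u'(I-A)^{-1}u,\qquad\psi_2=u'(I-A)^{-1}(v+\delta),\qquad\psi_3=(v+\delta)'(I-A)^{-1}(v+\delta),
$$
and $\psi_4=\tilde b'\delta$, $\psi_5=\tilde b'A\tilde b$. Then
$$
\theta=\Big(R_*+\sqrt{V_*}\,\frac{\psi_2}{\psi_1},\ \frac{V_*}{\psi_1},\ \psi_3-\frac{\psi_2^2}{\psi_1},\ R_{b*}+\psi_4,\ V_{b*}-\psi_5\Big)'.\tag{6}
$$
We expand $(I-A)^{-1}$ in powers of $A$ and estimate only those terms that can exceed $n^{-1/2}$ on $\mathcal U_n$.

Let $N=n-1$, and let $y_1,\dots,y_N$ be the Helmert contrasts of the vectors $\Sigma_*^{-1/2}x_i$. They are independent $\mathcal N_p(0,I-A)$ vectors, independent of $\hat\delta=\Sigma_*^{-1/2}(\bar x-\mu_*)$. With $(N)_j=N!/(N-j)!$, an unbiased estimator of $A^j$ is
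$$
\hat A_j=\frac1{(N)_j}\sum_{i_1,\dots,i_j\ \mathrm{distinct}}(I-y_{i_1}y_{i_1}')\cdots(I-y_{i_j}y_{i_j}'),\qquad \hat A_0=I .
$$
For $\beta>0$ set
$$
\begin{aligned}
\hat\psi_1&=\sum_{0\le j<k_0}u'\hat A_ju,\qquad
\hat\psi_2=\sum_{0\le j<k_0}u'\hat A_jv+\sum_{0\le j<k_1}u'\hat A_j\hat\delta,\\
\hat\psi_3&=\sum_{0\le j<k_0}v'\hat A_jv+2\sum_{0\le j<k_1}v'\hat A_j\hat\delta+\sum_{0\le j<k_2}\Big\{\hat\delta'\hat A_j\hat\delta-\frac1n\operatorname{tr}(\hat A_j-\hat A_{j+1})\Big\},
\end{aligned}
$$
and $\hat\psi_4=\tilde b'\hat\delta$, $\hat\psi_5=\tilde b'\hat A_1\tilde b$. Substitution in (6) defines $\hat\theta$, and substitution of $\hat\theta$ in (2) defines $\hat\alpha$.

**Theorem 1.** *Assume (A1) and (A2) with $\beta>0$, and let $c\in(0,\infty)$. Then, uniformly on $\mathcal U_n$,*
$$
\sqrt n(\hat\theta-\theta)\xrightarrow{d}\mathcal N_5(0,\Omega(g)).
$$
*If $c<1$, then $\sqrt n(\hat\alpha-\alpha^*)\xrightarrow{d}\mathcal N(0,\nabla'\Omega(g)\nabla)$ uniformly on $\mathcal U_n$, and $\nabla'\Omega(g)\nabla<C_\alpha$.*

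**Remark 1.** If $\zeta=0$, then $k_0=k_1=k_2$, and $v$ and $\hat\delta$ enter $\hat\psi_2$ and $\hat\psi_3$ only through $v+\hat\delta=\Sigma_*^{-1/2}(\bar x-R_*\mathbf 1)$. The constant $R_*$ cancels in (6). In this case $\hat\theta$ requires a reference covariance matrix but no forecast of the mean.

### 3.2 Lower bound for arbitrary estimators

A *loss* is a bounded, uniformly continuous, nonnegative function whose sublevel sets are convex and symmetric about zero. Infima below run over all estimators, including those that use the reference model and the radii.

**Theorem 2.** *Assume (A1) and (A2), with $c<1$ if $\beta=0$. Let $Z\sim\mathcal N_5(0,\Omega(g))$.*

*(i) For every loss $\ell$,*
$$
\lim_{n\to\infty}\ \inf_{\tilde\theta}\ \sup_{\mathcal U_n}E\,\ell\big(\sqrt n(\tilde\theta-\theta)\big)=E\,\ell(Z).
$$
*The limit is attained by $\hat\theta$ if $\beta>0$, and by $\hat\theta_c$ if $\beta=0$.*

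*(ii) If $\sqrt n(\tilde\theta-\theta)$ converges in distribution uniformly on $\mathcal U_n$, then its limit is the law of $Z$ plus an independent random vector.*

*(iii) If $c<1$, the same statements hold for estimators of $\alpha^*$, with $\nabla'Z$ in place of $Z$.*

Thus, for $c<1$ and under (A1) and (A2), the variances $\Omega_\alpha$ and $C_\alpha$ are optimal if and only if $\beta=0$.

**Remark 2.** Let $c<1$. Suppose that a confidence interval for $\alpha^*$ has asymptotic coverage at least $1-\eta$ and half-length at most $(z+o_P(1))/\sqrt n$, both uniformly on $\mathcal U_n$. Apply (iii) to its midpoint with the loss $\min\{1,(|x|-z)_+/\varepsilon\}$, and let $\varepsilon\downarrow0$. This gives $z\ge z_{1-\eta/2}\sqrt{\nabla'\Omega(g)\nabla}$. For $\beta=0$, the normal interval based on $C_\alpha$ therefore cannot be shortened uniformly.

**Remark 3.** For $\beta>0$ the lower bound uses only matrices $A$ of bounded rank. Near zero, the Hellinger distance between $\mathcal N_p(\mu,\Sigma)$ and the reference law is comparable to $\|A\|_F+|\delta|$. Consequently, Theorem 2 with $\zeta=\beta>0$ also holds for Hellinger balls of radius $n^{-\beta}$. The steps are not caused by the choice of the operator norm.

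### 3.3 Risk at the critical radii

Let $\mathcal R(\tau,\sigma^2)$ be the minimax mean squared error for estimating $t\in[-\tau,\tau]$ from one $\mathcal N(t,\sigma^2)$ observation. It is continuous in $\tau$ and increases from $0$ to $\sigma^2$. It is attained by the Bayes rule of a least favourable prior (see Casella and Strawderman, 1981).

**Theorem 3.** *Let $c\in(0,\infty)$, let $k\ge1$ be an integer, and suppose that $\sqrt n\,r_n^k\to\varrho\in(0,\infty)$. For any reference models and any $\rho_n\ge0$,*
$$
\lim_{n\to\infty}\ \inf_{\tilde V}\ \sup_{\mathcal U_n}\ nE\Big(\frac{\tilde V}{V_{GMV}}-1\Big)^2=2\sum_{j=1}^{k-1}c^{j-1}+\mathcal R\big(2^{1-k}\varrho,\ 2c^{k-1}\big).
$$

As $\varrho$ runs from $0$ to $\infty$, the risk passes continuously from one step to the next. The constant $2^{1-k}$ is the uniform norm of the monic Chebyshev polynomial of degree $k$ on $[-1,1]$.

### 3.4 Price of the improvement

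One might hope to attain the smaller variance when the reference model is accurate and to fall back on $\hat\theta_c$ otherwise. The next theorem shows that the full gain cannot be combined with such protection.

**Theorem 4.** *Assume (A1) and (A2) with $\beta>0$ and $c<1$. Let $\phi$ be $V_{GMV}$, $s$ or $\alpha^*$. Suppose that $\sqrt n(\tilde\phi-\phi)$ converges, uniformly on $\mathcal U_n$, to the normal law given for $\phi$ by Theorem 1. Let $\bar r_n\to0$ satisfy $\bar r_n=n^{-o(1)}$ and $\bar r_n\ge\rho_n$. Then, for every $K>0$,*
$$
\sup_{\mathcal U_n(\bar r_n,\bar r_n)}P\big(\sqrt n\,|\tilde\phi-\phi|>K\big)\longrightarrow1 .
$$

## 4. Numerical illustration

Table 1 evaluates (4) for $c=0.8$, the largest ratio in the empirical study of Bodnar et al. (2021). We take $\zeta=0$, so that no forecast of the mean is needed. The entries are values of the limiting formulas, not simulation results.

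| Accuracy exponent | $g_0$ | $g_1$ | $g_2$ |
|---|---|---|---|
| $1/4<\beta<1/2$ | 1 | 1.8 | 1.44 |
| $1/6<\beta<1/4$ | 1.8 | 2.44 | 1.952 |
| $1/8<\beta<1/6$ | 2.44 | 2.952 | 2.362 |
| $\beta=0$ | 5 | 5 | 4 |

**Table 1.** Factors in the optimal covariance matrix $\Omega(g)$ for $c=0.8$ and $\zeta=0$.

For example, a covariance model with relative error $n^{-1/5}$ lowers the asymptotic variance for $V_{GMV}$ by 64%. It lowers those for $R_{GMV}$ and $s$ by more than 51%. A model with relative error $1/\log n$ lowers none of them in the minimax sense.

## 5. Summary

For normal returns and non-critical exponents $0\le\zeta\le\beta<1/2$, we have found the exact local minimax risk for the efficient frontier and the EU shrinkage intensity. For $c<1$, the estimators of Bodnar et al. (2021) are optimal unless the covariance matrix is known with polynomial accuracy. With such accuracy, exactly those terms of the geometric series disappear whose contribution to the parameter is of smaller order than $n^{-1/2}$. The results are first-order asymptotic statements. Non-normal returns are not treated, and the critical radii are treated only for $V_{GMV}$.

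## 6. Appendix

Theorem 1 rests on Lemma 1. The lower bounds rest on Lemmas 2–4 and on the following standard results (Hájek, 1970; Le Cam and Yang, 2000; van der Vaart and Wellner, 1996, Section 3.11).

A family $Q_{n,t}$, indexed by a Euclidean space, is *locally asymptotically normal* (LAN) if, under $Q_{n,0}$,
$$
\log\frac{dQ_{n,t}}{dQ_{n,0}}=t'\mathcal I\hat t_n-\tfrac12t'\mathcal It+o_P(1),\qquad \hat t_n\xrightarrow{d}\hat t\sim\mathcal N(0,\mathcal I^{-1}).
$$
Let $\dot\phi$ be a linear map, and let $X_n$ be possibly randomized statistics.

**(H1)** For every loss, $\sup_{\mathcal T}\liminf_n\max_{t\in\mathcal T}E_{n,t}\,\ell(X_n-\dot\phi(t))\ge E\,\ell(\dot\phi(\hat t))$, where $\mathcal T$ runs over finite sets.

**(H2)** If $X_n-\dot\phi(t)$ has the same limit law under every $Q_{n,t}$, this is the law of $\dot\phi(\hat t)$ plus an independent variable. If it is the law of $\dot\phi(\hat t)$ itself, then $X_n=\dot\phi(\hat t_n)+o_P(1)$ under $Q_{n,0}$.

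A *standard symmetric normal matrix* has independent centred normal entries on and above the diagonal, with variance $2$ on the diagonal and $1$ off it.

### 6.1 Auxiliary lemmas

**Lemma 1.** *Let $\|A\|\to0$. Consider finitely many deterministic vectors whose inner products $e'f$ converge to limits $\langle e,f\rangle$. For finitely many $j\ge1$, the variables $\sqrt n\,e'(\hat A_j-A^j)f$ converge jointly, with all moments, to centred normal variables $M_j(e,f)$. These are independent for different $j$, and*
$$
\operatorname{Cov}\big(M_j(e,f),M_j(\tilde e,\tilde f)\big)=c^{j-1}\big(\langle e,\tilde e\rangle\langle f,\tilde f\rangle+\langle e,\tilde f\rangle\langle f,\tilde e\rangle\big).
$$
*Moreover, $\operatorname{Var}(\operatorname{tr}\hat A_j)=O(1)$.*

*Proof of Lemma 1.* Take $A$ diagonal and write $y_i=(I-A)^{1/2}z_i$. Then $I-y_iy_i'=A-D_i$, where $D_i=(I-A)^{1/2}(z_iz_i'-I)(I-A)^{1/2}$. Hence $\hat A_j-A^j$ is a signed sum of finitely many matrices
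$$
\frac1{(N)_l}\sum_{i_1,\dots,i_l\ \mathrm{distinct}}A^{m_0}D_{i_1}A^{m_1}\cdots D_{i_l}A^{m_l},\qquad 1\le l\le j,\quad \sum_h m_h=j-l .\tag{7}
$$
Up to a factor tending to one, $\sqrt n$ times a bilinear form in (7) is a *path*
$$
N^{1/2-l}\sum_{i_1,\dots,i_l\ \mathrm{distinct}}\ \sum_{q_0,\dots,q_l}e_{q_0}f_{q_l}\prod_{h=1}^{l-1}w_h(q_h)\prod_{h=1}^l\big(z_{i_hq_{h-1}}z_{i_hq_h}-1\{q_{h-1}=q_h\}\big).
$$
Its end vectors have bounded Euclidean norm, and its weights $w_h$ are bounded. Regard the $2l$ normal factors as edges. The path then has two endpoints and $2l-1$ interior vertices $i_1,q_1,i_2,\dots,i_l$.

By Wick's formula, the expectation of a product of paths is a sum over pairings of their edges. No two edges of the same path can be paired. The centring excludes this within one bracket, and the distinctness of the $i_h$ excludes it between brackets.

Each pair of edges links their two sample indices and their two coordinate indices, and forces linked indices to be equal. An interior vertex has two links and an endpoint has one. Thus every class of linked vertices is either a chain between two endpoints or a cycle of interior vertices. Every cycle has at least two vertices, because links join different paths.

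Summation over the index of a chain gives $O(1)$, by the Cauchy–Schwarz inequality. Summation over the index of a cycle gives $O(N)$. The number of cycles is at most $\sum(l-\frac12)$, summed over the paths, which is exactly the exponent in the normalization. All moments are therefore bounded by a constant times the product of the norms of the end vectors and the supremum norms of the weights. In particular, the paths with $l<j$ are $O(\|A\|)$ in every moment norm.

A pairing survives in the limit only if every interior vertex lies in a cycle of length two. Consecutive edges are then paired with consecutive edges, and endpoints are linked only to endpoints. So each path is glued along its whole length to one other path of the same length, in the same or in the opposite direction. For $l=j$, such a pair contributes
$$
N^{1-2j}(N)_j\,p^{j-1}(1+o(1))\to c^{j-1}
$$
times the two inner products of the glued end vectors. The limiting moments are thus those of the stated normal family.

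Finally, the trace of (7) is a closed path with $2l$ vertices. Two copies give at most $2l$ cycles against the factor $(N)_l^{-2}$, so its second moment is $O(1)$. $\square$

We now construct the prior. Let $q$ and $N$ be integers with $N/n\to1$ and $\bar c=q/N\to c$. Fix integers $m$ and $J$. Choose *nodes* $a_1,\dots,a_J\ge0$ tending to zero, and put $\vartheta_j=a_j/(1-a_j)$. For $F=(F_1,\dots,F_J)$ with $F_j\in\mathbb R^{q\times m}$, let
$$
\Psi=\Big(I_q+\sum_j\vartheta_jF_jF_j'\Big)^{-1}.
$$
Give $F$ the density proportional to
$$
(\det\Psi)^{N/2}\exp\Big\{-\frac N2\sum_j(\bar c-a_j)\operatorname{tr}F_j'F_j\Big\}.\tag{8}
$$
This is integrable for large $n$, because $\det\Psi\le1$. Given $F$, let $\varepsilon_1,\dots,\varepsilon_N$ be independent $\mathcal N_q(0,\Psi)$ vectors, and put $S=N^{-1}\sum_i\varepsilon_i\varepsilon_i'$. We call the law of $S$ for $\Psi=I$ the *white law*. Finally, define
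$$
\kappa_a(x)=\frac{\bar c}{\bar c-a+ax/(1-a)} .
$$

**Lemma 2.**

*(a) Given $S$, the columns of $F$ are independent, and those of $F_j$ have law $\mathcal N_q(0,q^{-1}\kappa_{a_j}(S))$.*

*(b) The total variation distance between the law of $S$ and the white law tends to zero.*

*(c) $F'F=I+O_P(n^{-1/2})$.*

*Proof of Lemma 2.* The determinant in (8) cancels the one in the likelihood. The joint density of $F$ and the $\varepsilon_i$ is therefore proportional to
$$
\exp\Big\{-\frac N2\operatorname{tr}S-\frac q2\sum_j\operatorname{tr}F_j'\kappa_{a_j}(S)^{-1}F_j\Big\}.
$$
This proves (a).

After integrating out $F$, the $\varepsilon_i$ have density $e^\Phi/Ee^\Phi$ with respect to the standard normal law, where $\Phi=\frac m2\sum_j\log\det\kappa_{a_j}(S)$. Let $\lambda_1,\dots,\lambda_q$ be the eigenvalues of $S$. The squared gradient of $\log\det\kappa_{a_j}(S)$ with respect to all the $\varepsilon_i$ equals
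$$
\frac4N\sum_{i=1}^q\frac{\vartheta_j^2\lambda_i}{(\bar c-a_j+\vartheta_j\lambda_i)^2}\le\frac{\bar c\,\vartheta_j}{\bar c-a_j}\to0 .
$$
So the Lipschitz constant of $\Phi$ tends to zero. Gaussian concentration gives $E(e^\Phi/Ee^\Phi)^2\le\exp\{2\operatorname{Lip}(\Phi)^2\}\to1$, which proves (b).

For (c), put $\Gamma=F'F$. For large $n$ we have $\kappa_{a_j}\le2$ on $[0,\infty)$. By (a), the diagonal entries of $\Gamma$ are $O_P(1)$ and the other entries are $O_P(n^{-1/2})$.

Let $f$ be a column of $F_j$, and put $x=|f|^2$. With $\Theta=\operatorname{diag}(\vartheta_1I_m,\dots,\vartheta_JI_m)$ we have $F'\Psi F=\Gamma(I+\Theta\Gamma)^{-1}$. Hence
$$
f'\Psi f=\frac{x}{1+\vartheta_jx}+O_P(n^{-1/2}).
$$
Given $F$, the ratio $Nf'Sf/f'\Psi f$ is $\chi^2_N$. Given $S$, the variable $N\{\vartheta_jf'Sf+(\bar c-a_j)x\}$ is $\chi^2_q$. Combining these facts gives
$$
\frac{\vartheta_jx}{1+\vartheta_jx}+(\bar c-a_j)x=\bar c+O_P(n^{-1/2}).
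$$
The left side equals $\bar c$ at $x=1$, and its derivative is at least $\bar c-a_j$. Thus $x=1+O_P(n^{-1/2})$. $\square$

Let $t$ range over an index set containing $0$. For each $t$, attach to the nodes bounded, deterministic, positive semidefinite $m\times m$ *weights* $G_j(t)$. Assume that, for some fixed $L$,
$$
\begin{gathered}
\sqrt n\sum_ja_j^l\{G_j(t)-G_j(0)\}\to T_l(t)\quad(0\le l<L),\\
\sqrt n\sum_ja_j^L\|G_j(t)-G_j(0)\|\to0 .
\end{gathered}\tag{9}
$$
Put
$$
B=\sum_jF_jG_j(t)^{1/2},\qquad \hat B=B+q^{-1/2}\,\Xi\, C_n^{1/2}.
$$
Here $\Xi$ is an independent $q\times m$ standard normal matrix. The observed matrix $C_n\succeq0$ is independent of $(F,S,\Xi)$, and we condition on it. We assume that $C_n+\sum_jG_j(0)\to\sigma^2I_m$ in probability, with $\sigma>0$.

Let $o_1,\dots,o_q$ be orthonormal eigenvectors of $S$. By Lemma 2(a), given $S$, the vectors $\sqrt q\,\hat B'o_i$ are independent with laws
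$$
\mathcal N_m(0,\Lambda_i(t)),\qquad \Lambda_i(t)=C_n+\sum_j\kappa_{a_j}(\lambda_i)G_j(t).\tag{10}
$$
Let $Q_{n,t}$ be the law under which $S$ is white and (10) holds. By Lemma 2(b), the law of $(S,\hat B)$ is within $o(1)$ of $Q_{n,t}$ in total variation. Note that $Q_{n,t}$ does not depend on nodes of weight zero.

**Lemma 3.** *Put $\sigma_l^2=\sigma^4c^{l-1}$ and $T_l=T_l(t)$. Under $Q_{n,0}$,*
$$
\log\frac{dQ_{n,t}}{dQ_{n,0}}=\sum_{l<L}\frac1{2\sigma_l^2}\Big(\operatorname{tr}T_l\hat T_l-\frac12\operatorname{tr}T_l^2\Big)+o_P(1).
$$
*The statistics $\hat T_l/\sigma_l$ are independent of $C_n$ and converge to independent standard symmetric normal matrices. Under the prior with index $t$,*
$$
B'\Psi^{-1}B=\sum_j\frac{G_j(0)}{1-a_j}+\frac1{\sqrt n}\Big\{\sum_{l<L}T_l+o(1)+O_P\big(\max_j\|G_j(t)\|\big)\Big\}.\tag{11}
$$

*Proof of Lemma 3.* First take $\bar c=c$. The expansion $\kappa_a(x)=\sum_l\pi_l(x)a^l$ defines polynomials $\pi_l$. Let $\nu_c$ be the Marchenko–Pastur law, including its atom at zero when $c>1$. For $z>0$, the integral $y=\int(x+z)^{-1}d\nu_c(x)$ is the positive root of $czy^2+(1-c+z)y=1$.

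For small $a>0$, put $\vartheta=a/(1-a)$ and $z=(c-a)/\vartheta$. Then $\kappa_a(x)=c/\{\vartheta(x+z)\}$, and substitution shows that $y=\vartheta/c$. For two distinct values $a$ and $\tilde a$, partial fractions give
$$
\int\kappa_a\kappa_{\tilde a}\,d\nu_c=\frac{c}{\vartheta\tilde\vartheta}\,\frac{\vartheta-\tilde\vartheta}{\tilde z-z}=\frac c{c-a\tilde a}.
$$
Comparing coefficients yields
$$
\int\pi_l\pi_{l'}\,d\nu_c=c^{-l}\,1\{l=l'\}.\tag{12}
$$

Under the white law, $\|S\|=O_P(1)$, and the spectral distribution of $S$ converges to $\nu_c$ (Bai and Silverstein, 2010). The Taylor coefficients of $\kappa_a$ are continuous in $\bar c$. The remainder after $L$ terms is $O(a^L)$, uniformly for bounded $x$. Hence (9) implies, uniformly in $i$,
$$
K_i:=\sqrt n\,\Lambda_i(0)^{-1/2}\{\Lambda_i(t)-\Lambda_i(0)\}\Lambda_i(0)^{-1/2}=\sigma^{-2}\sum_{l<L}\pi_l(\lambda_i)T_l+o_P(1).
$$

Under $Q_{n,0}$, the vectors $\eta_i=\sqrt q\,\Lambda_i(0)^{-1/2}\hat B'o_i$ are independent standard normal vectors, independent of $(S,C_n)$. The log-likelihood ratio is
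$$
-\frac12\sum_i\Big[\log\det(I+n^{-1/2}K_i)+\eta_i'\{(I+n^{-1/2}K_i)^{-1}-I\}\eta_i\Big].
$$
A second-order expansion and the law of large numbers turn this into
$$
\frac1{2\sqrt n}\sum_i\operatorname{tr}K_i(\eta_i\eta_i'-I)-\frac1{4n}\sum_i\operatorname{tr}K_i^2+o_P(1).
$$
The $o_P(1)$ term in $K_i$ contributes conditional variance $o_P(1)$ to the first term, so it may be dropped. Set
$$
\hat T_l=\sigma^2c^{l-1}n^{-1/2}\sum_i\pi_l(\lambda_i)(\eta_i\eta_i'-I).
$$
The first assertion now follows from (12), from $q/n\to c$, and from Lyapunov's theorem applied conditionally on $S$.

Finally, $F'\Psi^{-1}F=\Gamma+\Gamma\Theta\Gamma=I+\Theta+O_P(n^{-1/2})$ by Lemma 2(c). Therefore
$$
B'\Psi^{-1}B=\sum_j\frac{G_j(t)}{1-a_j}+O_P\big(n^{-1/2}\max_j\|G_j(t)\|\big).
$$
Expanding $1/(1-a_j)$ and using (9) gives (11). $\square$

**Lemma 4.** *Assume (A1) and (A2) with $\beta>0$. Every subsequence has a further subsequence along which the following holds. There are priors $\Pi_{n,t}$ on $(\mu,\Sigma)$, indexed by a Euclidean space, constants $\bar\theta_n\to\theta_0$, and a linear map $\dot\theta$ such that, for every $t$:*

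*(a) $\Pi_{n,t}(\mathcal U_n)\to1$, and $\operatorname{rank}A\le4k_0+3$ under $\Pi_{n,t}$.*

*(b) $\sqrt n(\theta-\bar\theta_n)\to\dot\theta(t)$ in $\Pi_{n,t}$-probability.*

*(c) The mixture law of a sufficient statistic is within $o(1)$, in total variation, of a LAN family for which $\dot\theta(\hat t)\sim\mathcal N_5(0,\Omega(g))$.*

*Proof of Lemma 4.* Choose orthonormal coordinates in which $u$, $v$ and $\tilde b$ vanish outside the first three positions, with $u=(1,0,0)'$ and $v=(0,\sqrt{s_*},0)'$ there. Pass to a subsequence along which the three coordinates of $\tilde b$ converge.

Split $\Sigma_*^{-1/2}(x_i-\mu_*)$ into $x_i^{(1)}\in\mathbb R^3$ and $x_i^{(2)}\in\mathbb R^q$, where $q=p-3$. Consider the model
$$
x_i^{(1)}\sim\mathcal N_3(\delta_1,\Sigma_1),\qquad x_i^{(2)}\mid x_i^{(1)}\sim\mathcal N_q\big(B_0+B_1x_i^{(1)},\Psi\big),\tag{13}
$$
with $\delta_1=h/\sqrt n$ and $\Sigma_1=I-H/\sqrt n$, where $H$ is symmetric. Draw $\Psi$ and $B=(B_0,B_1)$ as above, with $m=4$ and $N=n-4$. We index $4\times4$ matrices by $0,\dots,3$.

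*Nodes and weights.* Take $J=L=k_0$ and
$$
a_j=\frac{jr_n}{4J},\qquad G_j(0)=\frac{D^2}{16J},\qquad D=\operatorname{diag}(\rho_n,r_n,r_n,r_n).
$$
Call the entry $(e,f)$ of $T_l$ *free* if $\sqrt n\,r_n^lD_{ee}D_{ff}\to\infty$. By (A2), this means

- $l+2<k_0$ if $e,f\ge1$;
- $l+1<k_1$ if exactly one of $e,f$ is zero;
- $l<k_2$ if $e=f=0$.

The parameter $t$ consists of $h$, $H$ and the free entries of the symmetric matrices $T_0,\dots,T_{J-1}$. All other entries are zero.

Define $G_j(t)$ by the Vandermonde system
$$
\sum_ja_j^l\{G_j(t)-G_j(0)\}=T_l/\sqrt n,\qquad 0\le l<J .
$$
A free entry $(e,f)$ of $T_l$ contributes $O(n^{-1/2}r_n^{-l})=o(D_{ee}D_{ff})$ to the same entry of $G_j(t)$. Hence $G_j(t)=D\{I/(16J)+o(1)\}D$, which is positive definite and tends to zero. The second sum in (9) is $O(r_n)$, so (9) holds.

*Part (a).* In model (13),
$$
I-A=\begin{pmatrix}\Sigma_1&\Sigma_1B_1'\\B_1\Sigma_1&\Psi+B_1\Sigma_1B_1'\end{pmatrix},\qquad \delta=\begin{pmatrix}\delta_1\\B_0+B_1\delta_1\end{pmatrix}.
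$$
Lemma 2(c) gives $B'B\preceq(1/16+o_P(1))D^2$ and $\|I-\Psi\|\le(1/4+o_P(1))r_n$. Both radii are of larger order than $n^{-1/2}$. Consequently, $\|A\|\le(1/2+o_P(1))r_n$ and $|\delta|\le(1/4+o_P(1))\rho_n$. The range of $A$ lies in the sum of $\mathbb R^3$ and the column space of $F$, which gives the rank bound.

*Part (b).* The quadratic form of $(I-A)^{-1}$ at $(z_1,z_2)$ is
$$
z_1'\Sigma_1^{-1}z_1+(z_2-B_1z_1)'\Psi^{-1}(z_2-B_1z_1).
$$
With $W=B'\Psi^{-1}B$, it follows that
$$
\begin{aligned}
\psi_1&=u'\Sigma_1^{-1}u+W_{11},\\
\psi_2&=u'\Sigma_1^{-1}(v+\delta_1)-W_{01}+\sqrt{s_*}\,W_{12},\\
\psi_3&=(v+\delta_1)'\Sigma_1^{-1}(v+\delta_1)+W_{00}-2\sqrt{s_*}\,W_{02}+s_*W_{22}.
\end{aligned}
$$
Put $T=\sum_lT_l$. By (11), there are constants $\bar\psi_n\to(1,0,s_0,0,0)'$, not depending on $t$, such that $\sqrt n(\psi-\bar\psi_n)\to\dot\psi(t)$ in probability, where
$$
\begin{aligned}
\dot\psi_1&=H_{11}+T_{11},\qquad \dot\psi_2=\sqrt{s_0}(H_{12}+T_{12})+h_1-T_{01},\\
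\dot\psi_3&=s_0(H_{22}+T_{22})+2\sqrt{s_0}(h_2-T_{02})+T_{00},\qquad \dot\psi_4=\tilde b'h,\qquad\dot\psi_5=\tilde b'H\tilde b .
\end{aligned}\tag{14}
$$
Differentiating (6) gives (b), with
$$
\dot\theta=\big(\sqrt{V_0}\,\dot\psi_2,\ -V_0\dot\psi_1,\ \dot\psi_3,\ \dot\psi_4,\ -\dot\psi_5\big)'.\tag{15}
$$

*Part (c).* Let $X$ be the $n\times4$ matrix with rows $(1,x_i^{(1)\prime})$. A sufficient statistic for (13) consists of $X$, the least squares estimator of $B$, and the residual covariance matrix $S$. Given $(F,X)$, the last two are independent, and the least squares estimator has the form $B+\Psi^{1/2}\,\Xi\,(X'X)^{-1/2}$.

Replace $\Psi^{1/2}$ by $I$ in this expression. The conditional Kullback–Leibler divergence between the two laws is
$$
2(\operatorname{tr}\Psi-q-\log\det\Psi)=O_P(r_n^2),
$$
because $I-\Psi$ has bounded rank. The total variation distance between the mixtures therefore tends to zero.

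Lemma 3 now applies conditionally on $X$, with $C_n=q(X'X)^{-1}$, $\sigma^2=c$ and $\sigma_l^2=c^{l+1}$. The law of $X$ is a fixed-dimensional normal model. It is LAN, with $\hat h\to\mathcal N_3(0,I)$ and with $\hat H$ converging to an independent standard symmetric normal matrix. These statistics are independent of the $\hat T_l$, so the joint family is LAN. We continue to call it $Q_{n,t}$.

Evaluate (14) at $\hat t$ and sum the variances over the free entries. The first three components are uncorrelated, and the variances of the five components are
$$
2g_0,\qquad g_0s_0+g_1,\qquad 2g_0s_0^2+4g_1s_0+2g_2,\qquad V_{b0},\qquad 2V_{b0}^2 .\tag{16}
$$
By (5), the covariances at positions $(1,5)$, $(2,4)$, $(2,5)$, $(3,4)$ and $(3,5)$ are
$$
2V_0,\qquad \sqrt{V_0},\qquad 2\sqrt{V_0}\,\Delta,\qquad 2\Delta,\qquad 2\Delta^2,\tag{17}
$$
and all others vanish. The map (15) takes this covariance matrix to $\Omega(g)$. $\square$

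### 6.2 Proofs of the theorems

*Proof of Theorem 1.* Take any parameter sequence in $\mathcal U_n$. Each summand in $\hat\psi$ is unbiased for the corresponding term of $\psi$. The omitted terms are
$$
O\big(r_n^{k_0}+\rho_nr_n^{k_1}+\rho_n^2r_n^{k_2}\big)=o(n^{-1/2})
$$
by (A2).

Write $\hat\delta=\delta+n^{-1/2}(I-A)^{1/2}\xi$, with $\xi$ standard normal. In probability, $|\hat\delta|^2\to c$ and $e'\hat\delta\to0$ for $e\in\{u,v,\tilde b\}$. Conditionally on $\hat\delta$, Lemma 1 applies to the vectors $u,v,\tilde b,\hat\delta$. It also shows that the estimated trace corrections differ from their expectations by $O_P(1/n)$.

The remaining errors are the centred variables
$$
\sqrt n\,e'A^j(\hat\delta-\delta),\qquad \sqrt n\Big\{\hat\delta'A^j\hat\delta-\delta'A^j\delta-\frac1n\operatorname{tr}A^j(I-A)\Big\}.
$$
For $j\ge1$ their variances are $O(r_n^{2j})$. For $j=0$ they equal $e'\xi+o_P(1)$ and $n^{-1/2}(|\xi|^2-p)+o_P(1)$. These converge jointly to normal variables $Y(e)$ with covariances $\langle e,f\rangle$ and to an independent $Y_0\sim\mathcal N(0,2c)$. The conditional limit in Lemma 1 does not depend on $\hat\delta$, so the $M_j$ are independent of these variables.

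The five components of $\sqrt n(\hat\psi-\psi)$ therefore converge to
$$
\begin{aligned}
&\sum_{1\le j<k_0}M_j(u,u),\\
&\sum_{1\le j<k_0}M_j(u,v)+Y(u)+\sum_{1\le j<k_1}M_j(u,\hat\delta),\\
&\sum_{1\le j<k_0}M_j(v,v)+2Y(v)+2\sum_{1\le j<k_1}M_j(v,\hat\delta)+1\{k_2\ge1\}Y_0+\sum_{1\le j<k_2}M_j(\hat\delta,\hat\delta),\\
&Y(\tilde b),\qquad M_1(\tilde b,\tilde b).
\end{aligned}
$$
By (5) and Lemma 1, their covariance matrix is given by (16) and (17). The delta method, with derivative (15), yields $\Omega(g)$. A second application yields the limit for $\hat\alpha$.

For $c<1$, the matrix $\Omega_\alpha-\Omega(g)$ is diagonal. Its first three entries are positive and its last two are zero. The strict inequality follows from (3). $\square$

*Proof of Theorem 2.* The upper bounds follow from Theorem 1 and from (1), since $\theta\to\theta_0$ uniformly on $\mathcal U_n$.

Let $\beta>0$. It suffices to work along the subsequences of Lemma 4. By sufficiency, any estimator can be replaced in model (13) by a randomized function of the sufficient statistic with the same law. Put $X_n=\sqrt n(\tilde\theta-\bar\theta_n)$. For every $t$, Lemma 4 and the boundedness and uniform continuity of $\ell$ give
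$$
\sup_{\mathcal U_n}E\,\ell\big(\sqrt n(\tilde\theta-\theta)\big)\ge E_{Q_{n,t}}\,\ell\big(X_n-\dot\theta(t)\big)-o(1).
$$
Now (H1) proves (i).

Under the hypothesis of (ii), integration over $\Pi_{n,t}$ shows that $X_n-\dot\theta(t)$ has the same limit law under every $Q_{n,t}$. So (H2) proves (ii).

For (iii), let $\bar\alpha_n$ be the value of (2) at $\bar\theta_n$. Lemma 4(b) gives $\sqrt n(\alpha^*-\bar\alpha_n)\to\nabla'\dot\theta(t)$ in probability. The same arguments then apply to any estimator of $\alpha^*$.

Let $\beta=0$ and $c<1$. For each $k\ge1$, the set $\mathcal U_n$ eventually contains the neighbourhood with both radii equal to $n^{-1/(2k+1)}$. This smaller neighbourhood satisfies (A2), and its matrix $\Omega_k$ tends to $\Omega_\alpha$ as $k\to\infty$. This proves (i).

For (ii), let $\varphi$ be the characteristic function of the limit law. By the case already proved, $\varphi(x)e^{x'\Omega_kx/2}$ is a characteristic function for every $k$. By Lévy's continuity theorem, so is $\varphi(x)e^{x'\Omega_\alpha x/2}$. Part (iii) follows in the same way. $\square$

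*Proof of Theorem 3.* Write $r=r_n$ and $\tau_0=2^{1-k}\varrho$. On $\mathcal U_n$ we have $V_{GMV}/V_*=1/\psi_1\in[1-r,1+r]$. Estimators of $V_{GMV}$ or of $\psi_1$ may be clipped to the corresponding range without increasing their error. After clipping, $\tilde\psi=V_*/\tilde V$ satisfies
$$
|\tilde V/V_{GMV}-1|=(1+O(r))\,|\tilde\psi-\psi_1| .
$$
It is therefore enough to find the minimax risk for $\psi_1$.

*Upper bound.* Let $\chi(x)=x^k-\sum_{0\le j<k}d_jr^{k-j}x^j$ be the monic Chebyshev polynomial of $[-r,r]$. The $d_j$ depend only on $k$, and $|\chi|\le2^{1-k}r^k$ on this interval. With $\tau=u'\chi(A)u$,
$$
\psi_1=\sum_{0\le j<k}(1+d_jr^{k-j})\,u'A^ju+\tau+O(r^{k+1}),\qquad \sqrt n\,|\tau|\le\tau_0+o(1).
$$
Obtain $\hat\tau$ from $\tau$ by replacing each $A^j$ by $\hat A_j$. Let $\mathcal B$ be the minimax rule for $\mathcal R(\tau_0,2c^{k-1})$. It is a posterior mean for a compactly supported prior, so it is bounded and continuous. Use the estimator
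$$
\sum_{0\le j<k}(1+d_jr^{k-j})\,u'\hat A_ju+n^{-1/2}\mathcal B(\sqrt n\,\hat\tau).
$$
Consider any parameter sequence along which $\sqrt n\,\tau$ converges, say to $t\in[-\tau_0,\tau_0]$. By Lemma 1, the normalized error converges, with its second moment, to
$$
\sum_{j=1}^{k-1}M_j(u,u)+\mathcal B\big(t+M_k(u,u)\big)-t .
$$
The $M_j(u,u)$ are independent and centred, with variances $2c^{j-1}$. This gives the upper bound.

*Lower bound.* Fix $\varepsilon\in(0,1)$ and put $\tau_\varepsilon=(1-\varepsilon)^k\tau_0$. Use the prior (8) with $q=p$, $N=n$, $m=1$ and $C_n=0$. Take the $k+1$ nodes
$$
a_j=(1-\varepsilon)\,r\,\{1+\cos(j\pi/k)\},\qquad j=0,\dots,k .
$$
Let $w_j=1/k$ for $0<j<k$, and $w_0=w_k=1/(2k)$. Discrete orthogonality of the cosines gives
$$
\sum_j(-1)^jw_ja_j^l=0\quad(0\le l<k),\qquad \sum_j(-1)^jw_ja_j^k=2^{1-k}(1-\varepsilon)^kr^k .
$$

For $t_1,\dots,t_{k-1}\in\mathbb R$ and $|t_k|<\tau_\varepsilon$, define
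$$
G_j(t)=w_j\{1+(-1)^jt_k/\tau_\varepsilon\}+\nu_j .
$$
Here the $\nu_j$ solve $\sum_ja_j^l\nu_j=t_l/\sqrt n$ for $1\le l<k$, and $\sum_ja_j^l\nu_j=0$ for $l\in\{0,k\}$. Then $\nu_j=O(n^{-1/2}r^{1-k})=O(r)$. The weights are thus eventually positive, and they sum to one. Condition (9) holds with $L=k+1$, $T_0=0$ and $T_l=t_l$. Also $\sigma=1$ and $\hat B=B$.

Let $O$ be an orthogonal matrix, chosen measurably from $B$, with $OB=|B|u$. Set
$$
\delta=0,\qquad I-A=(1+r)\,O\Psi O' .
$$
By Lemma 2(c), the eigenvalues of $\Psi$ lie between $1-2(1-\varepsilon+o_P(1))r$ and $1$. So the parameter belongs to $\mathcal U_n$ with probability tending to one. The same lemma gives
$$
(1+r)\psi_1=1+\sum_j\vartheta_j\frac{(F_j'B)^2}{|B|^2}=\sum_j\frac{G_j(t)}{1-a_j}+O_P(rn^{-1/2}).
$$
Hence $\sqrt n(\psi_1-\bar\psi_n)\to t_1+\dots+t_k$ in probability, for constants $\bar\psi_n$ not depending on $t$.

The sufficient statistic $(1+r)OSO'$ is a function of $(S,B)$. We may therefore allow the estimator to use $(S,B)$. By Lemma 3, the likelihood ratios converge to those of independent observations $\mathcal N(t_l,2c^{l-1})$, $l=1,\dots,k$.

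Fix a finitely supported prior $\Pi$ on $t$. Clip $\sqrt n(\tilde\psi-\bar\psi_n)$ to a fixed interval whose interior contains all values of $\sum_lt_l$ under $\Pi$. With probability tending to one, this does not increase the error. The clipped error is bounded on that event, so the total variation and $o_P(1)$ approximations may be used. The normalized minimax risk is thus at least
$$
E_{Q_{n,0}}\ \min_x\sum_t\Pi(t)\,\frac{dQ_{n,t}}{dQ_{n,0}}\Big(x-\sum_lt_l\Big)^2-o(1).
$$
The integrand is a continuous nonnegative function of the likelihood ratios. The lower limit is therefore at least the Bayes risk of $\Pi$ in the normal experiment.

For a product prior, this Bayes risk is the sum of the Bayes risks of the coordinates. Its supremum over finitely supported product priors is
$$
2\sum_{j=1}^{k-1}c^{j-1}+\mathcal R(\tau_\varepsilon,2c^{k-1}).
$$
Letting $\varepsilon\downarrow0$ completes the proof. $\square$

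*Proof of Theorem 4.* We work along the subsequences of Lemma 4 and use the notation of its proof. By (14) and (15), the entry $T_{11}$ moves only $V_{GMV}$, and $T_{00}$ moves only $s$. In view of (3), we can choose $e\in\{0,1\}$ such that the coefficient $K_0$ of $T_{ee}$ in the derivative $\dot\phi$ is nonzero. Let $l_*\le J$ be the smallest $l$ for which the entry $(e,e)$ of $T_l$ is not free.

Add the node $a_{J+1}=\bar r_n/4$. For a new parameter $\tau\ge0$, give it the weight whose entry $(e,e)$ is
$$
\tau\,n^{-1/2}a_{J+1}^{-l_*}
$$
and whose other entries vanish. This weight is at most $n^{-1/2+o(1)}$.

If $l_*\ge1$, cancel its moments of orders $0,\dots,l_*-1$ by adjusting the entries $(e,e)$ of $G_1,\dots,G_{l_*}$. By the Vandermonde system, the adjustments are $O(n^{-1/2}r_n^{1-l_*}/\bar r_n)$. This is $o(D_{ee}^2)$, because order $l_*-1$ is free, the exponent inequalities are strict, and $\bar r_n=n^{-o(1)}$. So the old weights remain positive definite. The adjustments contribute $O(n^{-1/2}r_n/\bar r_n)=o(n^{-1/2})$ to each moment of order at least $l_*$.

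Consequently, (9) holds with $L=J+1$. The only change in the limits is that the entry $(e,e)$ of $T_{l_*}$ now equals $\tau$. The proof of Lemma 4, with $\bar r_n$ in place of the radii in its norm bounds, gives the following.

- The enlarged priors concentrate on $\mathcal U_n(\bar r_n,\bar r_n)$.
- The mixtures are within $o(1)$ of laws $Q_{n,t,\tau}$ that satisfy the LAN expansion.
- The score for $\tau$ is asymptotically independent of $\hat t_n$.
- $\sqrt n(\phi-\bar\phi_n)\to\dot\phi(t)+K_0\tau$, where $\bar\phi_n$ is the value of $\phi$ at $\bar\theta_n$.

Moreover, $Q_{n,t,0}=Q_{n,t}$, since the added node has weight zero when $\tau=0$.

Put $X_n=\sqrt n(\tilde\phi-\bar\phi_n)$. By the hypothesis and Lemma 4, $X_n-\dot\phi(t)$ converges to the law of $\dot\phi(\hat t)$ under every $Q_{n,t}$. By (H2), $X_n=\dot\phi(\hat t_n)+o_P(1)$ under $Q_{n,0}$. Le Cam's third lemma and the independence of the scores show that $X_n$ has the same limit law under $Q_{n,0,\tau}$. The target, however, has moved by $K_0\tau$. Therefore
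$$
\liminf_n\ \sup_{\mathcal U_n(\bar r_n,\bar r_n)}P\big(\sqrt n\,|\tilde\phi-\phi|>K\big)\ge P\big(|\dot\phi(\hat t)-K_0\tau|>K\big).
$$
The right side tends to one as $\tau\to\infty$. $\square$
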